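# The price of arbitrary sensitivity in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**MSC:** 34C23, 60H10, 68T07

**Keywords:** Excitable network attractor; Neural network; Speed limit; Noise; Almost complete

## Abstract

An excitable network attractor (ENA) allows a recurrent neural network to store the state of a finite automaton and to change it in response to input pulses. Fadera and Ashwin showed that the pulse amplitude $\delta$ can be arbitrarily small, with bounded weights and a fixed activation function. We determine what this costs in speed and reliability as $\delta\to0$. In any $n$-dimensional system with fixed bounds on the first two derivatives of its vector field, a transition takes time at least of order $\Theta=\log(1/\delta)$. If the states are stable equilibria, it takes time at least of order $\Theta=\delta^{-1/(2n-1)}$. In both cases, white noise of amplitude $s$ in every coordinate causes an error with probability at least $c\exp(-Cn\delta^2/(s^2\Theta))$. We then realise every automaton as an almost complete ENA in a continuous time recurrent network, using the activation function of Fadera and Ashwin, with size and weights bounded independently of $\delta$. With periodic orbits as states, both logarithmic bounds are attained up to constants. With equilibria as states, both power laws are attained after adding a number of cells that depends only on the automaton. Oscillating memories can therefore respond to weak inputs exponentially faster than static ones.

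## 1. Introduction

Recurrent neural networks (RNNs) that perform finite state tasks are usually interpreted through their equilibria. One looks for a stable equilibrium for each state of the task and asks how inputs carry the network from one basin of attraction to another [2]. The resulting structure is an excitable network attractor (ENA), and it can account for both the successes and the errors of a trained network [3].

The theory of ENAs has mostly concerned existence. Ashwin and Postlethwaite realised directed graphs as ENAs in coupled cell systems [4] and in continuous time recurrent neural networks (CTRNNs) [5], and von der Gracht and Lohse realised hierarchies of graphs [6]. We write a CTRNN with $n$ cells as

$$\dot x_i=-x_i+\sum_{j=1}^n w_{ij}\phi(x_j),\qquad i=1,\dots,n. \tag{1}$$

Fadera and Ashwin [1] showed, for a large class of graphs, that one smooth activation function $\phi$ suffices for every sensitivity. Their transitions are triggered by perturbations of arbitrarily small size $\delta$, and their weights stay bounded as $\delta\to0$.

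A sensitive transition is useful only if it happens promptly and is not set off by noise. The connections in [1,5] are sensitive because they are near saddle–node bifurcations. The corresponding normal form $\dot y=y(y-\delta)$ needs time of order $1/\delta$ to respond to a pulse of size $2\delta$, and its potential barrier is only $\delta^3/6$. Error rates of a particular network attractor were studied in [7], and a trade-off between sensitivity and integration time in a particular near-critical network in [8]. These works do not say whether a different design could do much better.

We answer this question by proving bounds for all systems with bounded first and second derivatives, and by constructing CTRNNs that meet them for every automaton. The table gives orders of magnitude as $\delta\to0$, with the automaton, the dimension and the derivative bounds fixed. An error exponent $E$ means an error probability of roughly $\exp(-E/s^2)$ under noise of amplitude $s$.

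| States | System | Delay | Error exponent |
|---|---|---|---|
| stable equilibria | saddle–node normal form | $\delta^{-1}$ | $\delta^3$ |
| stable equilibria | any, in $\mathbb R^n$ (Theorem 3.1) | $\gtrsim\delta^{-1/(2n-1)}$ | $\lesssim\delta^{2+1/(2n-1)}$ |
| stable equilibria | CTRNN, $k+O(1)$ cells (Theorem 5.1) | $\lesssim\delta^{-1/(2k)}\log(1/\delta)$ | $\gtrsim\delta^{2+1/(2k)}/\log(1/\delta)$ |
| any compact invariant sets | any, in $\mathbb R^n$ (Theorem 3.1) | $\gtrsim\log(1/\delta)$ | $\lesssim\delta^2/\log(1/\delta)$ |
| periodic orbits | CTRNN, $O(1)$ cells (Theorem 4.1) | $\lesssim\log(1/\delta)$ | $\gtrsim\delta^2/\log(1/\delta)$ |

Thus the best networks for weak inputs do not store their states as stable equilibria, although the task only asks them to hold a constant output between pulses.

Several of our ingredients have a history. Non-normal amplification in neural circuits is studied in [9,10]. Its combination with quadratic feedback, and threshold bounds based on linear growth, come from hydrodynamic stability [11,12]. The trace identity in our noise bound is the one behind the memory capacity bounds of [9,13]. Periodically quenched exponential amplification is Armstrong's super-regeneration [14], and the speed of clocked comparators is familiar in circuit design [15]. Passing activity between cells by forward excitation and backward inhibition follows [1,5]. What we add are limits valid for every nonlinear design, and realisations of arbitrary automata that attain them.

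## 2. Background

We consider a flow $\dot x=f(x)$ on $\mathbb R^n$ with the Euclidean norm. Some bound on $f$ is needed, since speed can otherwise be gained by rescaling time.

**Definition 2.1.** For $L\ge1$, the system is *$L$-regular* if $\|Df(x)\|\le L$ and $\|Df(x)-Df(y)\|\le L|x-y|$ for all $x,y$.

The CTRNN (1) is $L$-regular with $L=1+\|W\|\max(\|\phi'\|_\infty,\|\phi''\|_\infty)$, where $W=(w_{ij})$. This covers the logistic function, $\tanh$, and the activation function of [1].

An *automaton* has states $1,\dots,N$, a finite alphabet $\Lambda$ and a transition rule $(i,a)\mapsto i\cdot a$. Its *graph* has an edge $i\to j$ when $j=i\cdot a\ne i$ for some $a$. Every directed graph without 1-cycles arises in this way. We always assume that there is at least one edge.

To represent the automaton we choose a nonempty compact invariant set $A_i$, called a *node*, for each state. We also choose closed *output regions* $R_i\supset A_i$ at mutual distance at least $1/2$, and a unit vector $b_a$ for each symbol. Given $T>0$, an *input* is a possibly empty sequence of times and symbols $(t_m,a_m)$ with $t_1\ge0$ and $t_{m+1}>t_m+T$. A *run* starts at a point of some node $A_{i_0}$, jumps by $\delta b_{a_m}$ at time $t_m$, and otherwise solves

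$$dx=f(x)\,dt+s\,dB,$$

where $B$ is standard Brownian motion in $\mathbb R^n$. Put $i_m=i_{m-1}\cdot a_m$.

**Definition 2.2.** A run is *correct* if $x(t)\in R_{i_0}$ for $t<t_1$ and $x(t)\in R_{i_m}$ for $t_m+T\le t<t_{m+1}$, where a missing pulse time is read as $\infty$. The system *computes the automaton at amplitude $\delta$ with delay $T$* if all runs with $s=0$ are correct. For $s>0$, we let $\operatorname{Err}(s)$ be the supremum, over starting points and inputs, of the probability that correctness fails during $[0,2T]$.

Next we recall the notion of realisation from [1], stated for general attractors. Write $B_\delta(A)$ for the open $\delta$-neighbourhood of $A$ and $W^s(A)$ for its basin.

**Definition 2.3.** Attractors $A_1,\dots,A_N$ *realise a graph as an ENA at amplitude $\delta$* if, for $i\neq j$, the set $B_\delta(A_i)\cap W^s(A_j)$ is nonempty exactly when $i\to j$. The realisation is *almost complete* if Lebesgue almost every point of each $B_\delta(A_i)$ lies in $\bigcup_jW^s(A_j)$.

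Section 3 proves the limits. Section 4 constructs ENAs of periodic orbits, and Section 5 modifies them to obtain ENAs of equilibria. Section 6 discusses consequences and open questions. The appendices contain two elementary verifications.

## 3. Limits on speed and reliability

**Theorem 3.1.** *Suppose that an $L$-regular system in $\mathbb R^n$ computes an automaton at amplitude $\delta$ with delay $T$. Then*

$$T>\Theta\qquad\text{and}\qquad \operatorname{Err}(s)\ge\frac1{250}\exp\Big(-\frac{4n\delta^2}{s^2\Theta}\Big)\quad\text{for all }s>0 \tag{2}$$

*in each of the following cases.*

*(a) $\Theta=\log(1/\delta)/(4L)$, provided that $\delta\le1/10$ and $5n\sqrt\delta\log(1/\delta)\le1$.*

*(b) $\Theta=\delta^{-1/(2n-1)}/(40L)$, provided that $\delta\le20^{-(2n-1)}$ and some node with an outgoing edge is an equilibrium having no eigenvalue with positive real part.*

The idea is that a weak pulse stays in the linear regime for a time $\Theta$. Of everything that happens in such a time window, only $n$ linear functionals survive. Noise can therefore imitate a suitably timed pulse by acting gently throughout the window. The following lemma makes this precise.

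**Lemma 3.2.** *In the setting of Theorem 3.1, let $\bar x(t)$ be an input-free trajectory in a node $A_i$ with an outgoing edge. Let $\Psi(t,t')$ be the propagator of the linear equation with matrix $J(t)=Df(\bar x(t))$. Suppose that $\|\Psi(t,t')\|\le M$ for $0\le t'\le t\le\Theta$, and that*

$$M\delta\le\tfrac14,\qquad nLM^2\delta\Theta\le\tfrac1{20}. \tag{3}$$

*Then (2) holds.*

**Proof.** Choose $a$ with $j=i\cdot a\neq i$ and put $b=b_a$. Let $X$ be the run from $\bar x(0)$ with one pulse $a$ at a time $t_1\in[0,\Theta]$. The deviation $y=X-\bar x$ satisfies, for $t\le\Theta$,

$$|y(t)|\le M\delta+|\mathcal N(t)|+\frac{LM}2\int_0^t|y|^2,\qquad \mathcal N(t)=s\int_0^t\Psi(t,t')\,dB(t'). \tag{4}$$

*1. The delay.* Take $s=0$ and $t_1=0$. As long as $|y|\le2M\delta$, the right side of (4) is at most $M\delta(1+2LM^2\delta\Theta)<2M\delta$. Hence $|y|<1/2$ on $[0,\Theta]$. Since $\bar x(t)\in R_i$, the run does not meet $R_j$ in this interval, and so $T>\Theta$.

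For the second assertion it suffices to prove

$$\operatorname{Err}(s)\ge\tfrac14\exp\big(-4n\delta^2/(s^2\Theta)\big)\qquad\text{when } s^2\Theta\le n\delta^2. \tag{5}$$

Indeed, for larger $s$ we can decrease $\Theta$ to $n\delta^2/s^2$ and obtain $\operatorname{Err}(s)\ge e^{-4}/4>1/250$. We may also assume $\operatorname{Err}(s)\le2/5$.

*2. Some pulse is cheap to imitate.* Let $v(t)=\Psi(\Theta,t)b$ and $\Gamma=\int_0^\Theta vv^{\top}dt$, with pseudoinverse $\Gamma^+$. Every $v(t)$ lies in the range of $\Gamma$, and

$$\int_0^\Theta v^\top\Gamma^+v\,dt=\operatorname{tr}(\Gamma^+\Gamma)\le n.$$

Choose $t_1$ with $v(t_1)^\top\Gamma^+v(t_1)\le n/\Theta$, and set $h(t)=\delta\,v(t)^\top\Gamma^+v(t_1)$. Then

$$\int_0^\Theta vh\,dt=\delta v(t_1),\qquad \int_0^\Theta h^2dt\le\frac{n\delta^2}{\Theta}.$$

The deterministic function

$$\Delta(t)=\int_0^t\Psi(t,t')b\,h(t')\,dt'-\delta\,\Psi(t,t_1)b\,\mathbf 1_{t\ge t_1}$$

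therefore satisfies $\Delta(\Theta)=0$ and $|\Delta|\le2\sqrt nM\delta$ on $[0,\Theta]$. Extend $h$ and $\Delta$ by zero after $\Theta$. The process $Z=X+\Delta$ has no jump, agrees with $X$ from time $\Theta$ on, and solves

$$dZ=(f(Z)+g)\,dt+s\,dB,\qquad g=bh+f(X)+J\Delta-f(X+\Delta). \tag{6}$$

The drift $g$ is adapted, and $|g-bh|\le L(|y|+|\Delta|)|\Delta|$.

*3. The nonlinear correction is cheap.* We have $\mathbb E|\mathcal N(t)|^2\le s^2nM^2\Theta\le n^2M^2\delta^2$. By Markov's inequality, with probability at least $9/10$,

$$\int_0^\Theta|\mathcal N|^2\le10n^2M^2\delta^2\Theta.$$

Work on this event, and put $q(t)=\int_0^t|y|^2$ and $Q=40n^2M^2\delta^2\Theta$. Squaring and integrating (4) gives

$$q(t)\le\tfrac{33}{40}Q+\tfrac34L^2M^2\Theta\,q(t)^2.$$

If $q(t)=Q$, the right side is at most $0.9Q$ by (3). Thus $q(\Theta)<Q$ by continuity. In $L^2(0,\Theta)$ we obtain

$$\|g-bh\|\le L\cdot2\sqrt nM\delta\cdot9nM\delta\sqrt\Theta\le\delta\sqrt{n/\Theta},$$

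and hence $\|g\|^2\le4n\delta^2/\Theta$.

*4. Change of measure.* Let $\tilde g$ equal $g$ until $\int_0^t|g|^2$ reaches $4n\delta^2/\Theta$, and zero afterwards. Let $\tilde Z$ solve the differential equation in (6) with $\tilde g$ in place of $g$. Then $\tilde Z=Z$ with probability at least $9/10$. Since $\Theta+T<2T$, we also have $X(\Theta+T)\in R_j$ with probability at least $3/5$. So the event $\mathcal E=\{\tilde Z(\Theta+T)\in R_j\}$ has probability at least $1/2$.

By Girsanov's theorem [16, §3.5], $\tilde Z$ has the law of the run with no pulse under the measure with density

$$D=\exp\Big(-\frac1s\int\tilde g\cdot dB-\frac1{2s^2}\int|\tilde g|^2dt\Big).$$

For that run $\mathcal E$ is an error, so $\mathbb E[D\mathbf 1_{\mathcal E}]\le\operatorname{Err}(s)$. The bound on $\int|\tilde g|^2$ gives $\mathbb E[D^{-1}]\le\exp(4n\delta^2/(s^2\Theta))$. Now (5) follows from

$$\tfrac14\le\mathbb P(\mathcal E)^2\le\mathbb E[D\mathbf 1_{\mathcal E}]\,\mathbb E[D^{-1}].\qquad\square$$

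**Proof of Theorem 3.1.** In case (a), take $M=e^{L\Theta}=\delta^{-1/4}$. The assumptions then give (3).

In case (b), $J$ is constant and its eigenvalues $\lambda_1,\dots,\lambda_n$ lie in the closed left half-plane. Newton's interpolation formula expresses $e^{Jt}$ as a combination of the products $(J-\lambda_1)\cdots(J-\lambda_l)$ for $0\le l<n$. The coefficients are divided differences of $z\mapsto e^{zt}$, and the $l$th has modulus at most $t^l/l!$. This gives the classical estimate

$$\|e^{Jt}\|\le\sum_{l<n}\frac{(2Lt)^l}{l!}\le(1+2Lt)^{n-1}.$$

Put $\rho=\delta^{-1/(2n-1)}\ge20$. Then $1+2L\Theta\le\rho/10$, so we may take $M=(\rho/10)^{n-1}$. We get $M\delta\le\rho^{-n}\le1/20$ and $nLM^2\delta\Theta=\frac n4\,10^{-(2n-1)}\le1/40$. □

**Remark.** Stable periodic orbits whose periods are bounded by a constant $\Pi$ are no better than equilibria. Applying Newton's formula to powers of the monodromy matrix gives $\|\Psi(t,t')\|\le C(1+t-t')^{n-1}$, with $C=C(n,L,\Pi)$. For small $\delta$, Lemma 3.2 then yields (2) with $\Theta=c(n,L,\Pi)\,\delta^{-1/(2n-1)}$. The periods in the next section must therefore grow as $\delta\to0$.

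## 4. Realisation of automata as ENAs of periodic orbits

From now on $\phi$ is the smooth activation function $\phi_S$ of [1]. It is $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. In between,

$$\phi(x)=\Big(1+\exp\Big(\frac1z-\frac1{1-z}\Big)\Big)^{-1},\qquad z=2x-\tfrac12.$$

We use the following properties (see Appendix A):

$$\phi(1-x)=1-\phi(x),\qquad \phi''>0\text{ on }(\tfrac14,\tfrac12),\qquad 0\le\phi'\le\phi'(\tfrac12)=4. \tag{7}$$

Let $\alpha\in(1/4,1/2)$ solve $\phi'(\alpha)=1$, and put

$$\beta=\alpha-\phi(\alpha)\in(\tfrac14,\tfrac12),\qquad U(x)=\phi(x)-x+\beta.$$

On $(-\infty,1]$ the function $U$ is nonnegative and vanishes only at $\alpha$. Also $\phi(x)>x$ on $(1/2,1)$. Let $x_*\in(1/2,3/4)$ solve $\phi(x_*)=2/3$.

**Theorem 4.1.** *Fix an automaton and let $n_0=2N(|\Lambda|+1)+4|\Lambda|+7$. There is a constant $C$ such that, for every sufficiently small $\delta>0$, some CTRNN (1) with activation $\phi_S$, at most $n_0$ cells and $|w_{ij}|\le C$ has the following properties.*

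*(i) It computes the automaton at amplitude $\delta$ with a delay $T\le C\log(1/\delta)$.*

*(ii) For every $s>0$, every run and every $l\ge1$, the probability that correctness fails during $[0,lT]$ is at most $Cl\exp(-\delta^2/(Cs^2T))$.*

*(iii) Its nodes are hyperbolic attracting periodic orbits. They form an almost complete realisation of the graph of the automaton at amplitude $\delta$.*

The network has four parts. A *memory cell* holds each pulse for a while. A *clock* periodically switches on a *comparator*, which amplifies the stored value exponentially. The comparator then advances a *register* holding the state of the automaton.

Throughout, $\delta$ is sufficiently small. Positive constants $c,C$ and "bounded" times are independent of $\delta$ and $s$. We set

$$P=20\log(1/\delta),\qquad T_1=200P,\qquad T=10T_1.$$

### 4.1. The network

We write $\langle x\rangle$ for the output of a cell $x$, that is, $\phi$ applied to its potential. Each equation below has the form $\dot x=-x+{}$(an affine function of outputs), with bounded coefficients. Constant terms are supplied by one bias cell $\dot x_0=-x_0+\langle x_0\rangle$, resting at $x_0=1$.

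**Token networks.** The clock and the register are of the same kind. Take a finite directed graph, whose vertices we call *places*. Assume it is admissible in the sense of [1]: it has no 1-cycles, no 2-cycles, and no $p\to q\to r$ with $p\to r$. Each place is *timed* or *triggered*. Each place has either a single successor, which is timed, or only triggered successors.

A place $p$ carries a *latch* $x_p$ and a *flag* $y_p$:

$$\begin{aligned}
\dot x_p&=-x_p+\langle x_p\rangle+(\beta+\gamma_p)\sum_{q\to p}\langle y_q\rangle-2\sum_{p\to q}\langle y_q\rangle+2\gamma S_p,\\
\dot y_p&=-y_p+4\langle x_p\rangle-3.
\end{aligned} \tag{8}$$

Here $\gamma\le1/32$ is a small positive constant. A triggered place has $\gamma_p=-\gamma$ and a *trigger* $S_p(t)\in[0,1]$. A timed place has $S_p=0$ and a *duration* $D$, and its $\gamma_p>0$ is defined by

$$\tau(\gamma_p)=2D,\qquad \tau(g):=\int_{1/8}^{x_*}\frac{dx}{U(x)+g}.$$

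The **clock** is the cycle $\mathrm I\to\mathrm{II}\to\mathrm{III}\to\mathrm I$ of timed places, each with duration $P$.

The **register** has a timed place $i$, with duration $2T_1$, for each state. Whenever $i\cdot a\ne i$, it also has a triggered place $(i,a)$, with edges $i\to(i,a)\to i\cdot a$ and with the trigger $S_a$ defined below.

**Memory cells.** For each symbol $a$ there is a cell with potential $1/2+v_a$, where

$$\dot v_a=-v_a+(1-1/T_1)\chi(v_a),\qquad \chi(v)=\tfrac14\big(\phi(\tfrac12+v)-\tfrac12\big). \tag{9}$$

By (7), $\chi(v)=v+O(v^3)$ and $|\chi(v)|\le|v|$. The input vector $b_a$ is the coordinate vector of this cell. We write $\sigma_a=\chi(v_a)/\delta$, so that $\delta\sigma_a$ is an affine function of its output.

**Comparators.** For each symbol $a$ there are three further cells:

$$\begin{aligned}
\dot c_a^\pm&=-c_a^\pm-2+\tfrac52\langle y_{\mathrm{II}}\rangle\pm\big(\langle c_a^+\rangle-\langle c_a^-\rangle+200\delta(\sigma_a-0.8)\big),\\
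\dot z_a&=-z_a+4\big(\langle c_a^+\rangle-\langle c_a^-\rangle\big)-3,\qquad S_a=\langle z_a\rangle.
\end{aligned} \tag{10}$$

There are at most $n_0$ cells in all. The output region $R_i$ is the set where the flag $y_i$ has potential at least $3/4$ and the flags of the other states have potential at most $1/4$.

### 4.2. Perturbed trajectories

We treat noise and perturbed initial conditions together. For every cell except the memory cells, write the true potential as $x+\nu_x$. In a noisy run take

$$\nu_x(t)=s\int_0^te^{-(t-t')}dB_x(t').$$

For an input-free trajectory starting at $\xi+\zeta$, with $\xi$ in a node and $|\zeta|<\delta$, take $\nu_x(t)=e^{-t}\zeta_x$. In both cases the *reduced variables* $x$ start on the node and satisfy the equations above, with $\langle x\rangle=\phi(x+\nu_x)$. For $t<0$ we continue the solution along the node with $\nu=0$.

Unless stated otherwise, variables are reduced, and we assume $|\nu_x|\le\delta$ and $|\sigma_a|\le2$. Then $|\langle x\rangle-\phi(x)|\le4\delta$. Call $x$ *low* if $x\le1/8$ and *high* if $x\ge7/8$; its output is then exactly $0$ or $1$. In particular the bias cell has output $1$. Since outputs are bounded, we can work in a fixed large forward-invariant cube.

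We say that *the token is at $p$* if:

- $x_p$ and $y_p$ are high and all other flags are low;
- $x_q\le x_*$ for each successor $q$ of $p$;
- all remaining latches are low.

A successor $q$ *fires* when $x_q$ reaches $x_*$. The next lemma is proved in Appendix B.

**Lemma 4.2.** *Fix the graph of a token network and a sufficiently small $\gamma$. Suppose that each duration satisfies $D\to\infty$ and $\delta D^2\to0$ as $\delta\to0$. There are constants $t_f,t_h$ such that the following hold for small $\delta$.*

*(a) The token stays at $p$ until a successor fires. Meanwhile, a triggered successor $q$ with $x_q\le\alpha$ retains this inequality as long as $S_q=0$. If $S_q=1$ for a time $t_f$ and no other successor fires first, then $q$ fires.*

*(b) Suppose that $q$ fires at time $t$, and that every other successor $r$ of $p$ has $x_r(t)\le\alpha$ and $S_r=0$ on $[t,t+t_h]$. Then all flags except $y_p,y_q$ stay low on this interval. At time $t+t_h$ the token is at $q$, and the latches of its successors are at most $\alpha$.*

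*(c) In (b), if the successor of $q$ is timed with duration $D$, then it fires between $t+t_h+D$ and $t+3D$.*

**Lemma 4.3.** *(a) If $\sigma_a\le0.75$ on $[t-6P,t]$, then $S_a(t)=0$.*

*(b) Suppose that $\sigma_a\ge0.85$ on an interval of length $20P$, and that the clock fires in every subinterval of length $3P$. Then $S_a=1$ on a subinterval of length $P/2$.*

**Proof.** Write $c_a^\pm=\bar c\pm\hat c$ and $H(\bar c,\hat c)=\phi(\bar c+\hat c)-\phi(\bar c-\hat c)$. Then

$$\dot{\bar c}=-\bar c-2+\tfrac52\langle y_{\mathrm{II}}\rangle,\qquad \dot{\hat c}=-\hat c+H(\bar c,\hat c)+r(t), \tag{11}$$

where $r\ge2\delta$ if $\sigma_a\ge0.85$, and $r\le-2\delta$ if $\sigma_a\le0.75$. The bounds $-2\le\bar c\le1/2$ and $|\hat c|\le1.1$ are preserved.

Call an interval of length $P$ *quiet* if $\langle y_{\mathrm{II}}\rangle=0$ on it. After a bounded time in a quiet interval we have $\bar c\le-1$, so both $c_a^\pm$ are low and $H=0$. At its end $z_a$ is low. If $\pm r\ge2\delta$ throughout, then also $\pm\hat c\ge\delta$ at its end. Since $\hat cH\ge0$, this inequality persists while $\pm r\ge2\delta$. The cell $z_a$ stays low while $\hat c<0$.

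By Lemma 4.2, $\langle y_{\mathrm{II}}\rangle$ can be nonzero only from a firing of II until $t_h$ after the next firing of III. Such an interval has length at most $4P$ and is followed by a quiet interval. Every interval of length $6P$ therefore contains a quiet one, which proves (a).

In (b), place III fires within the first $9P$. A quiet interval follows, and then a stay of the token at II, whose first $P$ time units lie in the given interval. By concavity, $H(1/2,\hat c)/\hat c\ge2$ for $|\hat c|\le1/2$, where the quotient is extended continuously to $\hat c=0$. After a bounded time at II, $\bar c$ is so close to $1/2$ that $\bar c\ge3/8$ and $H/\hat c\ge3/2$ in this range. So $|\hat c|$ grows from $\delta$ to $1/2$ within time $2\log(1/\delta)$, and remains at least $1/2$ during the stay. This growth argument applies to either sign. Here $\hat c>0$, so $c_a^+$ becomes high and $c_a^-$ low. After a further bounded time $z_a$ is high. All this takes less than $P/2$. □

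### 4.3. Proof of Theorem 4.1

The proof has five parts.

*1. The nodes.* Take $\nu=0$ and $v_a=0$. For a clock place $p$, let $\Sigma_p$ be the compact convex set of clock states in our cube where the token is at $p$ and its successor $q$ is firing. By Lemma 4.2, the flow maps $\Sigma_p$ into $\Sigma_q$. We show that this map is a contraction.

The flow over time $t_h$ has a bounded Lipschitz constant. After that time, the next latch obeys

$$\dot x_r=U(x_r)+\gamma_r\ge\gamma_r\ge c/P^2$$

(see Appendix B). Every other clock variable relaxes at rate $1$ towards a function of $x_r$. Take two trajectories at distance $\Delta$ at time $t_h$, and advance the one with smaller $x_r$ until their values of $x_r$ agree. Their distance is then at most $CP^2\Delta$, and it contracts by at least the factor $e^{-P}$ before $r$ fires. The Lipschitz constant is thus at most $CP^2e^{-P}<1$.

The return map to $\Sigma_{\mathrm I}$ therefore has an attracting fixed point. It lies in the relative interior, since the flow points strictly inwards at the relevant boundaries (Appendix B). So the clock has a hyperbolic attracting periodic orbit, with period between $3P$ and $9P$.

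Along this orbit $\bar c$ has a unique periodic solution. The equation for $\hat c$ in (11) is then periodic and preserves $[-1.1,-\delta]$. By the proof of Lemma 4.3, a solution in this interval has $\partial H/\partial\hat c=0$ for all but $3\log(1/\delta)$ time units per period. Since $\partial H/\partial\hat c\le8$, the period map has derivative at most $\exp(-3P+24\log(1/\delta))<1$. Thus $\hat c$, and in turn $z_a$, has an attracting periodic solution, on which $S_a=0$.

When the register token is at $i$ and the triggers vanish, each successor latch obeys

$$\dot x=U(x)-\gamma. \tag{12}$$

On $(-\infty,1]$ this equation has exactly two equilibria, a hyperbolic sink $x_-<\alpha$ and a source $x_+\in(\alpha,1/2)$. Putting these latches at $x_-$ determines an equilibrium of the register with the token at $i$.

Together these solutions define a periodic orbit $A_i\subset R_i$. Saturated outputs have zero derivative, so the variational equation is block triangular. Its blocks are the bias cell, the memory cells, the clock, the variables $\bar c,\hat c,z_a$, the register latches and the register flags. Every block other than the clock is contracting. Hence $A_i$ is hyperbolic and attracting.

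*2. Runs with small noise are correct.* For the memory cells put $\nu_a(t)=s\int_0^te^{-(t-t')/T_1}dB_a(t')$. Suppose that

$$|\nu_x|,\ |\nu_a|\le\delta/(200|\Lambda|)\qquad\text{for all cells and all times.} \tag{13}$$

Variation of constants in (9), with a continuity argument keeping $|v_a|\le2\delta$, gives

$$\Big|\sigma_a(t)-\sum_{m:\ a_m=a,\ t_m\le t}e^{-(t-t_m)/T_1}\Big|\le\frac1{200|\Lambda|}+O(T_1\delta^2)\le\frac1{100|\Lambda|}.$$

Pulses are more than $10T_1$ apart. So $\sigma_a\le0.75$ outside the intervals $[t_m,t_m+T_1]$ with $a_m=a$. On $[t_m,t_m+20P]$ we have $\sigma_{a_m}\ge0.85$ and $\sum_a\sigma_a\ge1/2$. We use the following property, which here is immediate from Lemma 4.2(c).

> **(C)** The clock fires in every interval of length $3P$ on which $\sum_a\sigma_a\ge1/2$.

By Lemma 4.3, $S_a$ vanishes outside the intervals $[t_m,t_m+2T_1]$ with $a_m=a$. Moreover $S_{a_m}=1$ for a time $P/2>t_f$ within $[t_m,t_m+20P]$.

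Suppose inductively that at time $t_m$ the register token is at $i=i_{m-1}$, with successor latches at most $\alpha$. Write $a=a_m$. If $i\cdot a=i$, this remains so until $t_{m+1}$. Otherwise $(i,a)$ fires by $t_m+20P$, and no other successor of $i$ is triggered. Then $i\cdot a$ fires after $t_m+2T_1$, when all triggers have vanished. It holds the token from $t_m+7T_1$ until $t_{m+1}$, with successor latches at most $\alpha$. The run is therefore correct. Taking $s=0$ proves (i).

*3. The error probability.* Put $\omega=\delta/(600|\Lambda|)$. Suppose that a coordinate of $sB$ oscillates by at most $\omega$ on each interval $[jT_1,(j+1)T_1]$. Its increment over any time $t$ is then at most $\omega(2+t/T_1)$. For $\lambda\ge1/T_1$, the identity

$$\int_0^te^{-\lambda(t-t')}dB(t')=e^{-\lambda t}B(t)+\int_0^t\lambda e^{-\lambda(t-t')}\big(B(t)-B(t')\big)dt'$$

shows that the corresponding $|\nu|$ is at most $3\omega$, as (13) requires. For one coordinate and one interval, the oscillation bound fails with probability at most $2\exp(-\omega^2/(8s^2T_1))$. Correctness on $[0,lT]$ depends only on the noise in that interval, so a union bound proves (ii).

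*4. The excitable connections.* Consider the input-free trajectory from $\xi+\zeta$, with $\xi\in A_i$ and $|\zeta|<\delta$. Each $|v_a|$ decreases at exponential rate at least $1/T_1$. Since $2(0.75)^2>1$, at most one symbol $a$ ever has $\sigma_a>0.75$, and only during $[0,T_1]$. Thus only $S_a$ can be nonzero, and only during $[0,2T_1]$.

By Lemma 4.2, the register token either stays at $i$ forever, or passes through $(i,a)$ to $i\cdot a$ and stays there. This excludes connections that are not edges. If $\zeta$ is close enough to $0.99\,\delta b_a$, then $\sigma_a\ge0.85$ and $\sum_{a'}\sigma_{a'}\ge1/2$ on $[0,20P]$. As in part 2, the token then ends at $i\cdot a$. So each edge is followed from an open subset of $B_\delta(A_i)$.

Let $j$ be the final position of the token. At late times the true potential of each successor latch solves (12) and stays below $x_*+\delta$. It either tends to $x_-$ or equals $x_+$. In the second case the initial point lies in the preimage of a hyperplane under the flow at some integer time. These preimages form a null set. Outside it, the register converges to its equilibrium with the token at $j$.

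*5. Almost completeness.* Shortly after each handover of the clock token, the inequalities defining its position hold with a fixed margin. They therefore hold for the true potentials as well. The true clock trajectory thus meets $\Sigma_{\mathrm I}$ and converges, with asymptotic phase, to the periodic orbit.

The proof of Lemma 4.3(a) shows that eventually $\hat c\in[-1.1,-\delta]$ in each comparator. Its equation converges to the contracting periodic equation of part 1, so the comparators converge too. Hence almost every trajectory in part 4 converges to $A_j$. This includes almost every point of each open set found there, and (iii) follows. □

## 5. Realisation of automata as ENAs of equilibria

**Theorem 5.1.** *Fix an automaton and an integer $k\ge2$, and let $n_0$ be as in Theorem 4.1. There is a constant $C$ such that, for every sufficiently small $\delta>0$, some CTRNN (1) with activation $\phi_S$, at most $n_0+4+k$ cells and $|w_{ij}|\le C$ has the following properties.*

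*(i) It computes the automaton at amplitude $\delta$ with a delay $T\le C\delta^{-1/(2k)}\log(1/\delta)$.*

*(ii) It satisfies the error bound of Theorem 4.1(ii), with this $T$.*

*(iii) Its nodes are hyperbolic sinks. They form an almost complete realisation of the graph of the automaton at amplitude $\delta$.*

This delay is $o(\delta^{-1/(2k-1)})$. So with $n_0+4$ extra cells, a CTRNN surpasses both limits that Theorem 3.1(b) places on $k$-dimensional systems. In particular, for a fixed automaton, the best power of $1/\delta$ in the delay of $n$-cell networks of stable equilibria is $1/(2n)+O(n^{-2})$.

To obtain equilibria we let the clock wait at I until an *alarm* wakes it. Constants may now depend on $k$. Put

$$\varepsilon=\tfrac14\delta^{1/(2k)},\qquad P=C_k\,\varepsilon^{-1}\log(1/\delta),\qquad T_1=200P,\qquad T=10T_1,$$

with $C_k\ge8$ sufficiently large. Since $k\ge2$, we still have $\delta T_1^2\to0$. Keep the network of Section 4.1, but make II a triggered place with trigger $S_0$. Lemmas 4.2 and 4.3 hold with the same proofs.

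Fix $\kappa>0$ with $[\alpha-2\kappa,\alpha+2\kappa]\subset(1/4,1/2)$, so that $\kappa<1/16$. The alarm consists of a chain of $k$ cells with potentials $\alpha+u_j$, and four cells $g_{-1},g_0,g_1,z_0$. Write

$$\psi_j=\langle\alpha+u_j\rangle-\phi(\alpha),\qquad F=\langle g_1\rangle+\langle g_{-1}\rangle-2\langle g_0\rangle.$$

With a constant $K$ chosen below, the equations are

$$\begin{aligned}
\dot u_1&=-u_1+(1-\varepsilon)\psi_1+F+K\delta\textstyle\sum_a\sigma_a-4\langle y_{\mathrm{II}}\rangle,\\
\dot u_j&=-u_j+(1-\varepsilon)\psi_j+\psi_{j-1}-4\langle y_{\mathrm{II}}\rangle&&(2\le j\le k),\\
\dot g_l&=-g_l+\alpha\langle y_{\mathrm I}\rangle+l\kappa\psi_k&&(l=-1,0,1),\\
\dot z_0&=-z_0+4\langle\alpha+u_k\rangle-3,\qquad S_0=\langle z_0\rangle.
\end{aligned} \tag{14}$$

At rest $u_j=0$ and $g_l=\alpha$. The linearised chain is a Jordan block with eigenvalue $-\varepsilon$. The term $F$ feeds back the square of its output, and the clock can switch this feedback off.

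More precisely, the reduced variables satisfy $g_l=\mu+lw$, where

$$\dot\mu=-\mu+\alpha\langle y_{\mathrm I}\rangle,\qquad\dot w=-w+\kappa\psi_k,\qquad 0\le\mu\le\alpha,\quad|w|\le\kappa.$$

Let $F_0(\mu,w)=\phi(\mu+w)+\phi(\mu-w)-2\phi(\mu)$, so that $|F-F_0|\le16\max|\nu_x|$. By (7),

$$0\le F_0\le Cw^2,\qquad F_0\ge cw^2\ \text{ if }\mu\ge\alpha-\kappa,\qquad F=0\ \text{ if }\mu\le\tfrac1{16}. \tag{15}$$

The function $\psi(u)=\phi(\alpha+u)-\phi(\alpha)=u+U(\alpha+u)$ is nondecreasing. It satisfies $\psi(u)=u+O(u^2)$, and $\psi(u)\ge u$ for $u\le1/2$.

### 5.1. Starting and stopping the clock

**Lemma 5.2.** *For suitable $K$ and $C_k$, if the clock token is at I at time $t$ and $\sum_a\sigma_a\ge1/2$ on $[t,t+2P]$, then II fires by $t+2P$.*

**Proof.** Suppose not, so that the token stays at I throughout the interval. Put $\lambda_0=(K/2-20)\delta$, and call $F_0+\lambda_0$ the *drive*. Whenever the variable on the left is at most $1/2$,

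$$\dot u_1\ge-\varepsilon u_1+F_0+\lambda_0,\qquad \dot u_j\ge-\varepsilon u_j+\psi(u_{j-1})-8\delta.$$

We use a scalar observation. Suppose that $\lambda\ge\delta$ and that $\dot u\ge-\varepsilon u+\lambda$ whenever $u\le1/2$. If $u$ starts nonnegative, then $u\ge\min(\lambda/(2\varepsilon),1/2)$ from time $1/\varepsilon$ on. From any bounded initial value, the same holds from time $2\varepsilon^{-1}\log(1/\delta)$ on.

Suppose that the drive is at least $\lambda\ge\delta$ from some time on. Apply the observation along the chain. A lower bound $V\in[16\delta,1/2]$ on $u_{j-1}$ gives $\psi(u_{j-1})-8\delta\ge V/2$, so each cell gains a factor of at least $1/(4\varepsilon)$, up to the cap $1/2$. Since $(4\varepsilon)^k=\sqrt\delta$, we arrive at

$$u_k\ge\rho:=\min(\lambda/\sqrt\delta,\ 1/2).$$

After a further time $\log(1/\delta)$ we have $w\ge\kappa\rho/2$ and $\mu\ge\alpha-\kappa$. By (15), the drive is from then on at least $c_1\rho^2$, where $c_1$ is an absolute constant. Choose $K$ so that $\lambda_0\ge\max(1,2/c_1)\,\delta$. If $\lambda\ge\lambda_0$ and $\rho<1/2$, the new bound on the drive is $c_1\lambda^2/\delta\ge2\lambda$.

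Starting from $\lambda_0$, we reach $u_k\ge1/2$ in at most $\log_2(1/\delta)$ rounds. The first round takes time at most $(2k+1)\varepsilon^{-1}\log(1/\delta)$, and each later round at most $(k+1)/\varepsilon$. Then $\langle\alpha+u_k\rangle=1$, so $S_0=1$ after a bounded time, and II fires within a further $t_f$. The total time is less than $P$ if $C_k$ is large, a contradiction. □

**Lemma 5.3.** *On a noise-free, input-free trajectory starting within $\delta$ of a rest state, II fires only finitely often.*

Here a *rest state* is an equilibrium with $v_a=0$, the alarm at rest, the clock token at I, the register token at some state, and the successor latches at $x_-$. The remaining variables are then determined; in particular $\bar c=-2$ and $\hat c=-160\delta$.

**Proof.** Both $\nu$ and the $v_a$ tend to zero. Suppose that II fires so late that their contribution to each equation in (14) is at most $\delta^2$ from then on. We show that this firing is the last.

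Put $r_j=\eta\delta(2/\varepsilon)^j$ for $0\le j\le k$, with $\eta>0$ a small constant. Then $\varepsilon r_j=2r_{j-1}$ and $r_k=8^k\eta\sqrt\delta=o(\varepsilon)$. Consider the box

$$\mathcal Q=\{|u_j|\le r_j\ (1\le j\le k),\ |w|\le r_k\}.$$

On the face $u_j=\pm r_j$ we have

$$-u_j+(1-\varepsilon)\psi(u_j)=\mp(2+o(1))r_{j-1}.$$

For $j\ge2$, the input $\psi(u_{j-1})$ has modulus at most $(1+o(1))r_{j-1}$. For $j=1$, we have $0\le F_0\le Cr_k^2\le r_0$ if $\eta$ is small. Also $\kappa|\psi(u_k)|\le r_k/4$ and $\delta^2=o(r_0)$. So $\mathcal Q$ is forward invariant while $\langle y_{\mathrm{II}}\rangle=0$.

After a bounded time at II we have $\mu\le1/16$, and then $F=0$ until I fires. The inhibition $-4\langle y_{\mathrm{II}}\rangle$ makes every $u_j$, and then $w$, negative during the stay at II. It also makes $z_0$ low. By the estimates on the upper faces and the monotonicity of $\psi$, the bounds $u_j\le r_j$ and $w\le r_k$ persist until I fires.

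During the stay at III we have $\dot u_j\ge-\varepsilon u_j+u_{j-1}-\delta^2$, where $u_0=0$. At time $t$ into this stay, linear comparison gives

$$u_j\ge-C(1+t)^ke^{-\varepsilon t}-k\delta^2\varepsilon^{-j}.$$

For $P/2\le t\le3P$ this is at least $-r_j$, because $C_k\ge8$. It follows that $w\ge-r_k$ from $t=P$ until the end of the stay. Thus the chain is in $\mathcal Q$ when I fires. It remains there until the next firing of II, which keeps $z_0$ low and $S_0=0$. By Lemma 4.2(a), that firing never occurs. □

### 5.2. Almost complete realisation

We must exclude, up to a null set, trajectories on which the alarm neither wakes the clock nor returns to rest. We use two results of Markus [17] on a bounded solution of an equation whose vector field converges locally uniformly to an autonomous one. Its $\omega$-limit set is invariant under the limiting flow. If this set contains a hyperbolic sink of that flow, the solution converges to the sink.

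**Lemma 5.4.** *For almost every initial point within $\delta$ of a rest state, the noise-free, input-free trajectory satisfies $(u_1,\dots,u_k,w)\to0$.*

**Proof.** In this proof all variables are true potentials. Put $\bar\mu=(g_1+g_{-1})/2$, $w=(g_1-g_{-1})/2$ and $Y=(u_1,\dots,u_k,w)$. By Lemma 5.3, the clock token eventually stays at I. From then on $v_a\to0$ and $\bar\mu,g_0\to\alpha$, by equations that do not involve $Y$. Hence $\dot Y=G(t,Y)$, where $G(t,\cdot)$ converges in $C^1$ to the field $G_\infty$ given by

$$\begin{aligned}
\dot u_1&=-u_1+(1-\varepsilon)\psi(u_1)+F_0(\alpha,w),\\
\dot u_j&=-u_j+(1-\varepsilon)\psi(u_j)+\psi(u_{j-1}),\\
\dot w&=-w+\kappa\psi(u_k).
\end{aligned}$$

Since $\sup|\psi|<1$, eventually $|w|\le\kappa$. Using $F_0\ge0$, and $\psi(u)\ge u$ for $u\le1/2$, we find in turn that each coordinate of $Y$ has nonnegative lower limit.

On $[\kappa,1/2]$ we have $(1-\varepsilon)\psi(u)-u\ge c>0$. If some $u_j$ were at least $\kappa$ at a sufficiently late time, it would rise to $1/2$ and stay at or above it. So would all later cells in the chain, and II would fire. Hence the $\omega$-limit set $\Omega$ of $Y$ lies in $[0,\kappa]^{k+1}$.

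Suppose that $Y$ does not tend to $0$. Since $0$ is a hyperbolic sink of $G_\infty$, we have $0\notin\Omega$. If a coordinate vanished at a point of $\Omega$, invariance would force its derivative to vanish. The preceding coordinate in the feedback loop would then vanish, and so on round the loop, which is impossible. Thus all coordinates of $Y$ have positive lower limit. Call such a trajectory *stuck*.

Let $E$ be the Borel set of states whose forward trajectory is stuck and satisfies, at all times,

$$\phi(x_0)=\phi(y_{\mathrm I})=1,\qquad\phi(y_{\mathrm{II}})=0,\qquad|\bar\mu-\alpha|\le\kappa,\qquad Y\in[0,\kappa]^{k+1}.$$

Every stuck trajectory lies in $E$ at some integer time. It therefore suffices to prove that $E$ is null.

Suppose that two points of $E$ differ only in $Y$, by a positive multiple of $(1,\dots,1)$. Their solutions $Y$ and $Y'$ obey the same equation $\dot Y=G(t,Y)$. On the cube, each component of $G$ is convex in $Y$, and $\mathcal J(t)=D_YG(t,Y(t))$ has nonnegative off-diagonal entries. So $Z=Y'-Y$ satisfies $\dot Z\ge\mathcal JZ$ componentwise, and stays strictly positive.

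On the other hand,

$$\mathcal JY-\dot Y=DG_\infty(Y)Y-G_\infty(Y)+o(1).$$

The linear terms cancel on the right. Apart from $o(1)$, each component is a nonempty sum of terms $u\theta'(u)-\theta(u)$, where $\theta$ is strictly convex on $[0,\kappa]$ and $\theta(0)=0$. Since $Y$ is stuck, these sums are eventually bounded away from zero. Thus $\dot Y+\lambda Y\le\mathcal JY$ at late times, for some $\lambda>0$.

Linear comparison gives $Z\ge c\,e^{\lambda t}Y$ at late times, with $c>0$ depending on the two trajectories. This contradicts the boundedness of $Z$. So $E$ meets each line in one fixed direction at most once, and it is null by Fubini's theorem. □

**Proof of Theorem 5.1.** Let $A_i$ be the rest state with the register token at $i$. There all flag and trigger outputs are saturated, and $\partial F_0/\partial w=0$. The Jacobian is therefore triangular if we use the alarm coordinates in the order $g_0,\bar\mu,u_1,\dots,u_k,w,z_0$. Its diagonal entries are $-1$, $-1/T_1$, $-\varepsilon$ and $\phi'(x_-)-1$. All are negative, so $A_i$ is a hyperbolic sink.

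Property (C) follows from Lemma 4.2(c) after a firing of II or III. In the remaining case it follows from Lemmas 4.2(b) and 5.2. Parts 2, 3 and 4 of the proof of Theorem 4.1 now apply unchanged. They give (i) and (ii), exclude connections that are not edges, and show that the register converges for almost every point of $B_\delta(A_i)$.

By Lemmas 5.3 and 5.4, for almost every such point the clock token stops at I and the alarm returns to rest. Then $S_0$ is eventually zero and the true latch $x_{\mathrm{II}}$ solves (12). As in part 4, it tends to $x_-$ outside a null set. The comparator cells become low. They and all remaining cells then solve stable linear equations with convergent inputs. Hence almost every trajectory converges to the node selected by the register, which proves (iii). □

## 6. Discussion and future directions

The first consequence concerns interpretation. Consider regular systems of fixed dimension, with fixed $L$, whose delay is $o(\delta^{-1/(2n-1)})$. By Theorem 3.1(b), for small $\delta$ no state with an outgoing edge can have a stable equilibrium as its node. Theorem 4.1 shows that such systems exist for every automaton. The register is constant on each of their nodes, so the rhythm responsible for their speed is invisible in the output. An analysis of sensitive networks should therefore look for periodic nodes even when the task involves no periodic behaviour.

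The second consequence concerns noise. Under the assumptions of Theorem 3.1(a), the requirement $\operatorname{Err}(s)\le10^{-3}$ forces

$$n\ \ge\ \frac{s^2}{\delta^2}\cdot\frac{\log(1/\delta)}{12L}.$$

With $n$ and $L$ fixed, no fixed signal-to-noise ratio $\delta/s$ supports reliable computation at all sensitivities. The ratio must grow like $\sqrt{\log(1/\delta)}$, and by Theorem 4.1 this growth is enough.

Several questions remain. Our limits hold for all regular systems, but our constructions use the exact saturation of $\phi_S$, and we have not proved them for $\tanh$. They also use weights that are tuned more finely as $\delta\to0$, as in [1], and we have not determined the least tuning possible. Finally, we have established the optimal dependence on $\delta$ but not on $n$. It would be interesting to know whether the factor $n$ in (2) can be attained, and whether the exponent $1/(2n-1)$ can be reached for a general automaton with no extra cells.

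## Appendix A. Properties of the activation function

The symmetry in (7) and the value $\phi'(1/2)=4$ follow directly from the formula. It remains to check convexity, which then gives $0\le\phi'\le4$.

Write $\phi=1/(1+e^{-h})$ with $h(z)=1/(1-z)-1/z$. The sign of $\phi''$ is that of $\tanh(-h/2)\,h'^2+h''$. For $z=(1-t)/2$ with $0<t<1$,

$$h=-\frac{4t}{1-t^2},\qquad h'=\frac{8(1+t^2)}{(1-t^2)^2},\qquad h''=-\frac{32t(3+t^2)}{(1-t^2)^3}.$$

Since $\tanh x\ge x/\sqrt{1+x^2}$ for $x\ge0$, we have $\tanh(-h/2)\ge2t/(1+t^2)$. Therefore

$$\tanh(-h/2)\,h'^2+h''\ge\frac{32t\,\big[4(1+t^2)-(3+t^2)(1-t^2)\big]}{(1-t^2)^4}>0.$$

## Appendix B. Proof of Lemma 4.2

*(a)* While the token is at $p$, the only nonzero flag output is $\langle y_p\rangle=1$. Thus $\dot x_p\ge1-x_p$ and $\dot y_p=1-y_p$. Every other flag satisfies $\dot y_q\le-y_q$, because $x_q\le x_*$ implies $4\langle x_q\rangle-3<0$. A low latch that is not a successor satisfies $\dot x_q\le-x_q+2\gamma$. All these variables move strictly inwards at their thresholds. So the configuration can end only when a successor fires.

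A successor obeys

$$\big|\dot x_q-U(x_q)-\gamma_q-2\gamma S_q\big|\le4\delta. \tag{16}$$

For a triggered successor with $S_q=0$, this gives $\dot x_q<0$ at $x_q=\alpha$. With $S_q=1$ it gives $\dot x_q\ge\gamma/2$, so $q$ fires within a bounded time $t_f$.

*(b)* We argue for as long as all flags other than $y_p,y_q$ are low. By admissibility, no successor of $q$ is $p$ or a successor of $p$. The other successors $r$ of $p$ keep $x_r\le\alpha$, as in (a). The following events occur in order.

1. The latch $x_q$ is not inhibited, so $\dot x_q\ge\phi(x_q)-x_q-4\delta\ge c$ on $[x_*,7/8]$. It becomes high and stays high, and then so does $y_q$.
2. Now $\dot x_p\le-x_p-1+2\gamma$. So $x_p$ becomes low and stays low, and then so does $y_p$.
3. Each other successor $r$ of $p$ now has $\dot x_r\le\phi(x_r)-x_r+4\delta\le-1/16$ on $[1/8,\alpha]$. It becomes low and stays low.

These steps take at most a time $t_h$ that is independent of both $\delta$ and $\gamma\le1/32$.

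Meanwhile each successor $r$ of $q$ starts low and satisfies $\dot x_r\le U(x_r)+2\gamma$. To reach $\alpha$ it needs at least the time

$$\int_{1/8}^{\alpha}\frac{dx}{U(x)+2\gamma}.$$

This tends to infinity as $\gamma\to0$, and we choose $\gamma$ so that it exceeds $t_h$. All remaining latches stay low. Thus every latch other than $x_p,x_q$ is at most $\alpha$ on $[t,t+t_h]$. Its flag therefore stays low, which justifies the standing assumption and proves (b).

*(c)* Let $r$ be the timed successor of $q$. Since $0\le U(x)\le C(x-\alpha)^2$ on $[1/8,x_*]$, we have $\tau(g)\ge cg^{-1/2}$ for small $g$. Hence $\gamma_r\ge c/D^2$, while $\gamma_r\to0$ as $D\to\infty$. It follows that $\gamma_r\le\gamma$ and $\delta/\gamma_r\to0$, and so

$$\tau(\gamma_r\pm4\delta)=(2+o(1))D.$$

The latch $x_r$ is low at time $t$ and satisfies $\dot x_r\le U(x_r)+\gamma_r+4\delta$. It cannot fire before $t+\tau(\gamma_r+4\delta)$. From time $t+t_h$ it obeys (16), so it reaches $1/8$ in bounded time and fires within a further $\tau(\gamma_r-4\delta)$. Both estimates equal $t+(2+o(1))D$, which proves (c). □

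## References

[1] M. Fadera, P. Ashwin, Arbitrary sensitive transitions in recurrent neural networks, Physica D 470 (2024) 134358.

[2] D. Sussillo, O. Barak, Opening the black box: low-dimensional dynamics in high-dimensional recurrent neural networks, Neural Comput. 25 (2013) 626–649.

[3] A. Ceni, P. Ashwin, L. Livi, Interpreting recurrent neural networks behaviour via excitable network attractors, Cogn. Comput. 12 (2020) 330–356.

[4] P. Ashwin, C. Postlethwaite, Designing heteroclinic and excitable networks in phase space using two populations of coupled cells, J. Nonlinear Sci. 26 (2016) 345–364.

[5] P. Ashwin, C. Postlethwaite, Excitable networks for finite state computation with continuous time recurrent neural networks, Biol. Cybern. 115 (2021) 519–538.

[6] S. von der Gracht, A. Lohse, Design of hierarchical excitable networks, 2026, arXiv:2603.06157.

[7] P. Ashwin, C. Postlethwaite, Sensitive finite-state computations using a distributed network with a noisy network attractor, IEEE Trans. Neural Netw. Learn. Syst. 29 (2018) 5847–5858.

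[8] S. Azizpour, V. Priesemann, J. Zierenberg, A. Levina, Finite integration time can shift optimal sensitivity away from criticality, 2026, arXiv:2602.09491.

[9] S. Ganguli, D. Huh, H. Sompolinsky, Memory traces in dynamical systems, Proc. Natl. Acad. Sci. 105 (2008) 18970–18975.

[10] B.K. Murphy, K.D. Miller, Balanced amplification: a new mechanism of selective amplification of neural activity patterns, Neuron 61 (2009) 635–648.

[11] L.N. Trefethen, A.E. Trefethen, S.C. Reddy, T.A. Driscoll, Hydrodynamic stability without eigenvalues, Science 261 (1993) 578–584.

[12] G. Kreiss, A. Lundbladh, D.S. Henningson, Bounds for threshold amplitudes in subcritical shear flows, J. Fluid Mech. 270 (1994) 175–198.

[13] H. Jaeger, Short term memory in echo state networks, GMD Report 152, 2002.

[14] E.H. Armstrong, Some recent developments of regenerative circuits, Proc. IRE 10 (1922) 244–260.

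[15] J.-T. Wu, B.A. Wooley, A 100-MHz pipelined CMOS comparator, IEEE J. Solid-State Circuits 23 (1988) 1379–1385.

[16] I. Karatzas, S.E. Shreve, Brownian Motion and Stochastic Calculus, second ed., Springer, 1991.

[17] L. Markus, Asymptotically autonomous differential systems, in: Contributions to the Theory of Nonlinear Oscillations III, Princeton University Press, 1956, pp. 17–29.
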